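# On Separable Multilevel Optimization with Inexact Followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete hierarchical problems typically climb one level of the polynomial hierarchy with each additional decision-maker. We show that, for a broad class of resource allocation games, this growth disappears when the followers are slightly inexact. A fixed number of players act in turn on arbitrarily many facilities, which interact only through a fixed number of nonnegative additive budgets and criteria. The leader has a single budget, and the objectives are normalized Lipschitz functions of the criteria. She knows her followers' feasibility and optimality tolerances, but not their algorithms. For every fixed δ > 0, we compute in almost linear time a feasible decision whose worst-case cost exceeds by at most δ the best guarantee available when these tolerances are increased by δ. The proof constructs a list of fast algorithms, of length independent of the number of facilities, that represents all possible reactions. As a consequence, knapsack fortification-interdiction games with any fixed number of levels admit an efficient bicriteria approximation scheme, in which the followers' budgets in the benchmark are changed by factors 1 ± δ. Unless P = NP, the budget slack cannot be removed from the general result.

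**Key words:** Multilevel Optimization, Inexact Follower, Robust Optimization, Approximation Schemes, Defender-attacker problem

## 1. Introduction

**Motivation.** A follower who faces an NP-hard problem will rarely solve it exactly. Zare et al. (2020) take this observation as the basis of a bilevel model in which the leader knows a finite list $\mathcal H$ of algorithms containing the follower's, and hedges against its members. Their work raises two questions. Where should the list come from, given that one omitted heuristic can cause an arbitrarily large loss? And can inexactness make the leader's problem tractable? Their own answer to the second question is discouraging, because their bilevel knapsack model remains NP-hard against simple heuristics.

Both questions become more pressing in longer hierarchies. Knapsack interdiction is $\Sigma_2^p$-complete (Caprara et al. 2014). With a fortification stage it is $\Sigma_3^p$-complete (Nabli et al. 2022), and further rounds reach every level of the polynomial hierarchy (Boggio Tomasaz et al. 2024). An intermediate player in such a game can hardly be expected to act optimally.

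**Objectives and assumptions.** We study games in which $k$ players act in turn on $n$ facilities. Decisions at the same facility may interact arbitrarily, through an explicitly given tree. Different facilities interact only through nonnegative sums: $m$ budgets for each follower, one budget for the leader, and $d$ criteria that determine the objectives. The numbers $k,m,d$ are fixed, whereas $n$ and the magnitudes of the data are unrestricted. The game need not be zero-sum. In place of a given list, we consider *all* algorithms that meet prescribed tolerances.

**Main contributions.** Our main result, Theorem 1, solves the leader's hedging problem in almost linear time, up to an additive error δ and an increase of δ in the tolerances of the benchmark. Her own budget is respected exactly. The exponent of the running time depends neither on δ nor on the number of levels. If the followers have boundedly many options per facility, the leading constant is $2^{\delta^{-O(1)}}$.

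Second, we show that a finite list can be constructed rather than assumed. Boundedly many fast algorithms approximately reproduce every possible move, together with all of its strategic consequences (Theorem 3). The list also gives the followers fast and feasible algorithms that form an approximate subgame-perfect equilibrium, relative to deviations that leave a δ-fraction of each budget unused (Theorem 2).

Third, in the zero-sum case we obtain relative error δ against exact followers, compared with the optimum for slightly less favorable follower budgets (Corollary 2). To our knowledge, no approximation scheme, with or without budget slack, was known for knapsack fortification-interdiction games with three or more levels. Proposition 1 shows that, unless P = NP, Theorem 1 needs the slack, a superpolynomial dependence on $1/\delta$, and, for unrestricted trees, a tower of exponentials of height linear in $k$.

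The closest algorithmic work concerns two levels and opposed objectives. Chen et al. (2022), extending a special case of Caprara et al. (2014), give a polynomial-time approximation scheme for knapsack interdiction. Its exponent grows with the accuracy, but it needs no budget slack, so our results do not subsume it. Weninger (2026) gives a faster $(2+\delta)$-approximation. Dreier et al. (2023) use guarantees of our type, with loosened and tightened constraints, for logical queries on graphs of bounded width. They allow graph structure, which we do not, but confine weight comparisons to at most one quantifier alternation. Brinkop et al. (2026) treat single-level block-structured programs with resource augmentation.

Hedging against near-optimal responses is an established idea; see Besançon et al. (2021) for multilevel complexity and Gan et al. (2023) for matrix games. Feasibility tolerances of the follower are examined by Beck et al. (2023).

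Our main technical step shows that boundedly many *additive* statistics approximately determine the entire remaining game, however many alternations it contains. This is in the spirit of the composition method of Feferman and Vaught (1959). Other borrowed tools are credited where they are used.

**Organization of the paper.** Section 2 sets up the model and states the main result. Section 3 constructs the list of algorithms. Section 4 treats zero-sum knapsack games and lower bounds, and Section 5 concludes. All proofs appear in the appendix.

## 2. Modeling Framework for Inexact Followers

Throughout, $\|\cdot\|$ is the maximum norm. For $x\ge0$, we write $[x]$ for the coordinatewise minimum of $x$ and $1$.

Each facility $i\in\{1,\dots,n\}$ is a rooted tree with all leaves at depth $k$. A node $v$ of depth $j$ records the first $j$ decisions at that facility. It carries a vector $w(v)\in\mathbb Q_+^m$, giving the fractions of player $j$'s budgets that the last of these decisions consumes. Each leaf also carries a vector of criteria $g(v)\in\mathbb Q_+^d$. We set $w=0$ at the roots and $g=0$ at inner nodes. Let $N$ be the total number of nodes.

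A *state* of depth $j$ is a tuple $s=(s_1,\dots,s_n)$ of nodes of depth $j$, one from each tree. At a state $s$ of depth $j-1$, player $j$ selects a child of every $s_i$. The set of resulting states, or *moves*, is $\mathbb X(s)$. The *load* of a move $t$ is
$$W(t):=\Big\|\sum_i w(t_i)\Big\|,$$
and $t$ is feasible if $W(t)\le1$. States of depth $k$ are *outcomes*. Player $j$ minimizes
$$f_j(o):=F_j\Big(\Big[\sum_i g(o_i)\Big]\Big).$$
Player 1 is the leader, and $\mathcal Y$ is her set of feasible moves. We impose the following throughout.

**Assumption A1:** Every inner node has a child $v$ with $w(v)=0$.

**Assumption A2:** The leader has one budget: at depth 1, only the first coordinate of $w$ can be nonzero.

**Assumption A3:** Each $F_j:[0,1]^d\to\mathbb R$ is 1-Lipschitz and can be evaluated exactly at rational points in polynomial time.

A nonnegative additive objective, whether minimized or maximized, satisfies **A3** after division by an upper bound on its value. Additive errors are then measured in units of that bound. The next assumption is optional and only improves the constants.

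**Assumption A4:** Every node of depth at least 1 has at most $b$ children.

**Example 1.** Consider the defender-attacker problem of Zare et al. (2020), with finitely many protection levels. The children of a root are the protection levels of that facility. Each has two children, "attacked" and "spared". The criteria are the defender's restoration cost and the damage perceived by the attacker. Thus $k=d=b=2$ and $m=1$. ■

**Example 2.** In the knapsack fortification game, a defender protects items, an attacker removes unprotected items, and the defender packs remaining items for maximum profit. Each stage has its own budget. Here $k=3$, $m=d=1$ and $b=2$. Additional rounds of protection and removal change only $k$. ■

### 2.1. Inexact Followers

A *reaction algorithm* for player $j\ge2$ is any map $h_j$ that assigns a move $h_j(s)\in\mathbb X(s)$ to each state $s$ of depth $j-1$. For a profile $h=(h_2,\dots,h_k)$, let $o^h(s)$ be the outcome reached from $s$.

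**Definition 1.** Let $\varepsilon=(\alpha,\beta,\gamma)\ge0$. A profile $h$ is *ε-accurate* if, for every $j\ge2$ and every state $s$ of depth $j-1$,

(i) $W(h_j(s))\le1+\alpha$, and

(ii) $f_j(o^h(s))\le f_j(o^h(t))+\gamma$ for every $t\in\mathbb X(s)$ with $W(t)\le1-\beta$.

The set of these profiles is $\mathcal H_\varepsilon$.

Thus α is a feasibility tolerance, β allows a follower to overlook moves that nearly exhaust a budget, and γ is an optimality tolerance. The set $\mathcal H_0$ consists of the exact subgame-perfect profiles, and it is nonempty by **A1**. The sets $\mathcal H_\varepsilon$ grow with ε. For a scalar δ, write $\varepsilon+\delta:=(\alpha+\delta,\beta+\delta,\gamma+\delta)$.

### 2.2. Hedging against All Accurate Algorithms

The multilevel counterpart of the robust model of Zare et al. (2020) is
$$[\mathbf{RMP}]\qquad z^*_\varepsilon:=\min_{y\in\mathcal Y}z_\varepsilon(y),\qquad\text{where } z_\varepsilon(s):=\max_{h\in\mathcal H_\varepsilon}f_1(o^h(s)).$$
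For $\varepsilon=0$, the followers are exact and break ties in the way that is worst for the leader.

Running times count arithmetic operations, comparisons and evaluations of the $F_j$. For fixed parameters, all numbers have polynomial length. We use $C$ for constants that depend only on $k,m,d$ and the accuracy δ, and that satisfy the following bounds.

- In general, $C$ is at most a tower of exponentials of height $O(k)$ with $k(m+d)/\delta$ on top.
- Under **A4**, one can take $C=2^{\delta^{-O(1)}}$, where the implied constant depends on $k,m,d,b$.

**THEOREM 1.** *Suppose that **A1–A3** hold, and let $\delta\in(0,1/2]$. For every rational tolerance ε with $\alpha\le1$, one can compute in time $CN^{1+o(1)}$ a decision $\hat y\in\mathcal Y$ and a number $\hat z$ such that*
$$z_\varepsilon(\hat y)\ \le\ \hat z\ \le\ z^*_{\varepsilon+\delta}+\delta. \tag{1}$$

The first inequality certifies $\hat y$ against every ε-accurate profile, efficient or not. The second compares the certificate with the optimum for slightly less accurate followers. The value $z^*_\varepsilon$ can jump as ε grows, but large jumps are rare.

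**COROLLARY 1.** *Fix an instance and let $\varepsilon=(\lambda,\lambda,\lambda)$. For all $\lambda\in[0,1]$ outside a finite union of intervals of total length at most $\sqrt\delta$, inequality (1) implies $z_\varepsilon(\hat y)\le z^*_\varepsilon+\delta+\sqrt\delta$.*

Accurate behavior is also within the reach of computationally limited followers.

**THEOREM 2.** *Suppose that **A1–A3** hold, and let $\delta\in(0,1/2]$. There is a $(0,\delta,\delta)$-accurate profile in which every response is computed in time $CN^{1+o(1)}$.*

## 3. A Finite List of Reaction Algorithms

### 3.1. Comparing States

Define the *labels* $\ell(v):=(w(v)/3,\,g(v))$ and $\ell(s):=[\sum_i\ell(s_i)]$. If $\|\ell(s)-\ell(s')\|\le\rho$ and $c+3\rho<3$, then
$$W(s)\le c\ \Longrightarrow\ W(s')\le c+3\rho. \tag{2}$$

A *restriction* of the game replaces each $\mathbb X(s)$ by a subset that contains a feasible move. The definitions above apply to restrictions as well. The following pseudometric is a branching distance in the sense of de Alfaro et al. (2009).

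**Definition 2.** Consider states $s,s'$ of equal depth, possibly in different restrictions. For outcomes, $\operatorname{dist}(s,s'):=\|\ell(s)-\ell(s')\|$. Otherwise, $\operatorname{dist}(s,s')$ is the least $\rho\ge\|\ell(s)-\ell(s')\|$ such that every move at either state is within distance ρ of some move at the other.

Let $O_\varepsilon(s):=\{o^h(s):h\in\mathcal H_\varepsilon\}$.

**LEMMA 1.** *Let $s,s'$ have depth at least 1, with $\operatorname{dist}(s,s')\le\rho$ and $\alpha+3\rho<2$. For each $o\in O_\varepsilon(s)$ there is $o'\in O_{\varepsilon+3\rho}(s')$ with $\|\ell(o)-\ell(o')\|\le\rho$. In particular, $z_\varepsilon(s)\le z_{\varepsilon+3\rho}(s')+\rho$.*

Compactness alone shows that boundedly many moves represent all others in this distance. The difficulty is to find them, since the distance is defined by alternating quantifiers over exponentially large sets.

**THEOREM 3.** *Let $1/\rho\ge3$ be an integer, and let $C$ refer to accuracy ρ. For every state $s$ of depth less than $k$, one can compute in time $CN^{1+o(1)}$ a list $L(s)\subseteq\mathbb X(s)$ of at most $C$ moves with the following property. For each $t\in\mathbb X(s)$, some $t'\in L(s)$ satisfies $\operatorname{dist}(t,t')\le\rho$ and uses no more of the first budget than $t$.*

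Each rule "return the $q$-th entry of $L(s)$" is a reaction algorithm. These rules form the promised finite list.

### 3.2. Additive Statistics

The next lemma eliminates one level of the game. It shows that a capped Minkowski sum is approximately determined by a capped sum of vectors, in a dimension independent of the number and sizes of the sets.

**LEMMA 2.** *Let $D$ and $1/\eta\ge2$ be positive integers. There are integers $D',\,1/\eta'\le2^{(D/\eta)^{O(D)}}$ and a map ψ from nonempty finite subsets of $\mathbb Q_+^D$ to $\mathbb Q_+^{D'}$, computable in linear time for fixed $D$ and η, with the following property. If*
$$\Big\|\Big[\sum_i\psi(S_i)\Big]-\Big[\sum_i\psi(S_i')\Big]\Big\|\le\eta',$$
*then for every selection $v_i\in S_i$ there is a selection $v_i'\in S_i'$ with $\|[\sum_iv_i]-[\sum_iv_i']\|\le\eta$.*

Iterating Lemma 2 produces a tower. Under **A4** we avoid the tower by a back-and-forth argument in the style of Ehrenfeucht and Fraïssé, which keeps the same statistics through all later moves.

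Call a vector $(x_0,\dots,x_q)$ *$G$-separated* if $x_0=1$ and $0\le x_{a+1}\le x_a/G$ for all $a<q$. For a finite multiset $X$ of such vectors, let $X_a$ be the sum of their $a$-th coordinates. Write $X\sim_{M,\eta}X'$ if
$$|\min(X_a,M)-\min(X'_a,M)|\le\eta\quad\text{for all }a.$$

**LEMMA 3.** *Let $M'$ be a positive integer, $M=2M'+4\le G$ and $0\le\eta<1$. Suppose that $X\sim_{M,\eta}X'$ are multisets of $G$-separated vectors. For every partition $X=Y\sqcup Z$ there is a partition $X'=Y'\sqcup Z'$ with $Y\sim_{M',\eta'}Y'$ and $Z\sim_{M',\eta'}Z'$, where $\eta'=2\eta+M/G$.*

These two lemmas give the two bounds in the next statement.

**LEMMA 4.** *Let $1/\rho\ge3$ be an integer. There are $D$, η and vectors $\varphi(v)\in\mathbb Q_+^D$, computable in total time $CN^{1+o(1)}$, such that states of equal depth at least 1 satisfy*
$$\Big\|\Big[\sum_i\varphi(s_i)\Big]-\Big[\sum_i\varphi(s_i')\Big]\Big\|\le\eta\ \Longrightarrow\ \operatorname{dist}(s,s')\le\rho. \tag{3}$$
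*Both $D$ and $1/\eta$ are bounded by a tower of height $O(k)$ with $(m+d)/\rho$ on top. Under **A4**, they can be taken to be $\rho^{-O(1)}$.*

The resulting method is as follows.

**Algorithm 1** (Approximation scheme for **RMP**)

- **Step 1.** Set $\rho=1/\lceil6k/\delta\rceil$ and $\kappa=k\rho$.
- **Step 2.** Starting at the root state, generate the *pruned game*, in which $L(s)$ replaces $\mathbb X(s)$. Write $\tilde s$ for $s$ regarded as a state of this game.
- **Step 3.** Compute $z_{\varepsilon+3\kappa}(\tilde y)$ for each feasible leader's move $y$ in the pruned game.
- **Step 4.** Return a minimizer $\hat y$, and let $\hat z$ be the minimum value plus κ.

## 4. Multilevel Knapsack Problems

### 4.1. Zero-Sum Games with Exact Followers

Suppose that $d=1$, the leaf values are nonnegative integers, and each player either minimizes or maximizes the uncapped total $\sum_ig(o_i)$. Let $\bar g$ be the sum of the largest leaf values of the $n$ trees.

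Let $V(y)$ be the value of the game after the leader's move $y$, with exact followers and the original budgets. Define $V^\delta(y)$ in the same way, after multiplying the budgets of the followers who oppose the leader by $1+\delta$ and those of the other followers by $1-\delta$.

**COROLLARY 2.** *Suppose that **A1** and **A2** hold, and let $\delta\in(0,1/2]$. In time $CN^{1+o(1)}\log(2+\bar g)$ one can compute $\hat y\in\mathcal Y$ such that*
$$V(\hat y)\le(1+\delta)\min_{y\in\mathcal Y}V^\delta(y)\qquad\text{or}\qquad V(\hat y)\ge(1-\delta)\max_{y\in\mathcal Y}V^\delta(y),$$
*according as the leader minimizes or maximizes. For the games of Example 2 with any fixed number of rounds, the time is $2^{\delta^{-O(1)}}n^{1+o(1)}\log(2+\bar g)$.*

If the budgets are randomly perturbed, we can compare with the optimum of the same game.

**COROLLARY 3.** *Multiply the budgets of each follower $j$ by $e^{\xi_j}$, where the $\xi_j$ are independent, uniform on $[0,\sigma]$, and revealed before play. Let $V^*(\xi)$ be the optimal value, and let $V_{\max}$ be its maximum over $\xi\in[-1,\sigma+1]^{k-1}$. The decision of Corollary 2 satisfies*
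$$\mathbb E\,|V(\hat y)-V^*(\xi)|\le(\delta+2k\delta/\sigma)\,V_{\max}.$$

### 4.2. Limits of the Approach

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(r+1)=2^{\operatorname{tow}(r)}$.

**PROPOSITION 1.** *Unless P = NP, none of the following is possible, even for $\varepsilon=0$ and $d=1$.*

*(i) Achieving (1) in time polynomial in the input size and $1/\delta$, for $k=b=2$ and $m=1$.*

*(ii) Achieving (1) with the benchmark $z^*_{(0,\delta,\delta)}$ in polynomial time for each fixed δ, for $k=b=m=2$.*

*(iii) Achieving (1) by one algorithm for all even $k\ge6$ in time $\operatorname{tow}(k/2-3)$ times a fixed polynomial in the input size, for $m=2$ and $\delta=1/4$.*

## 5. Conclusion

In separable resource allocation games with fixed numbers of levels, budgets and criteria, the leader does not need to know her followers' algorithms. Their tolerances suffice, and a fixed amount of slack reduces her problem to a game of bounded size that can be built in almost linear time.

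The constants are large, and we make no claim of practical efficiency. For games that are not zero-sum, our tolerances and errors are additive. It would be useful to find short lists for the three-level fortification game, and to determine which interactions between facilities, such as network constraints, still admit bounded additive statistics.

## Appendix. Proofs

We prove the results of Section 3 first, since the others depend on them.

**Proof of Lemma 1.** Let player $j$ move at $s$. We claim that $o\in O_\varepsilon(s)$ if and only if

(a) $o\in O_\varepsilon(t)$ for some move $t$ at $s$ with $W(t)\le1+\alpha$, and

(b) for every move $u$ at $s$ with $W(u)\le1-\beta$, some $p\in O_\varepsilon(u)$ satisfies $f_j(o)\le f_j(p)+\gamma$.

Necessity follows from Definition 1. For sufficiency, note that distinct moves have disjoint sets of descendants. Use a profile producing $o$ from $t$, use a profile producing the corresponding $p$ from each $u\ne t$ in (b), and set $h_j(s)=t$. Complete the profile by backward induction, choosing a best feasible move at every remaining state. The result is ε-accurate.

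We now use induction on the number of remaining moves. The case of outcomes is immediate. Take $o$ and $t$ as in (a), and match $t$ with a move $t'$ at $s'$ within distance ρ. By (2), $W(t')\le1+\alpha+3\rho$. By induction, some $o'\in O_{\varepsilon+3\rho}(t')$ has its label within ρ of $\ell(o)$.

Let $u'$ be a move at $s'$ with $W(u')\le1-\beta-3\rho$. It is matched with a move $u$ at $s$, and $W(u)\le1-\beta$ by (2). Take $p$ from (b). By induction, some $p'\in O_{\varepsilon+3\rho}(u')$ has its label within ρ of $\ell(p)$. Then **A3** gives $f_j(o')\le f_j(p')+\gamma+2\rho$. Hence $o'$ satisfies (a) and (b) at $s'$ for the tolerance $\varepsilon+3\rho$. ■

**Proof of Lemma 2.** Replacing each $v$ by $[v]$ does not change capped sums, so assume that all sets lie in $[0,1]^D$. Put
$$\tau=\frac{\eta}{4D},\qquad K=\frac D\tau,\qquad\mu=\frac\tau K,\qquad\Lambda=K+1.$$
The numbers $1/\tau$, $K$ and $1/\mu$ are integers, and $\Lambda>2(D+D^2)$.

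*The statistics.* The *type* of $S$ is the set obtained by rounding all its vectors up to multiples of μ. For $J\subseteq\{1,\dots,D\}$, call $v$ *$J$-small* if $v_l\le\tau$ for all $l\in J$. Since τ is a multiple of μ, rounding up does not affect this property.

For each $\theta\in[-1,1]^D\cap\mu\mathbb Z^D$ supported on $J$, define
$$c_{J,\theta}(S):=\min\{\theta^\top v:\ v\in S\text{ is }J\text{-small}\},$$
with value 0 if there is no such $v$. Then $|c_{J,\theta}(S)|\le D\tau$, and the values on two sets of the same type differ by at most $D\mu$.

Let $\Lambda\psi(S)$ list the indicators of all types and the positive and negative parts of all $c_{J,\theta}(S)$. Put $\eta'=\mu/\Lambda$. The size and time bounds follow by counting types and grid points. The hypothesis of the lemma says that the sums of each listed quantity over the two families, truncated at Λ, differ by at most μ. In particular, the truncated type counts are equal.

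*Matching large vectors.* Fix $v_i\in S_i$. For each coordinate $l$, consider the indices $i$ with $v_{il}>\tau$. If there are fewer than $1/\tau$, mark all of them and put $l$ in $J$. Otherwise, mark exactly $1/\tau$ of them. Let $I$ be the set of marked indices. Then $|I|\le K$, every unmarked $v_i$ is $J$-small, and
$$\sum_{i\in I}v_{il}\ge1\qquad(l\notin J). \tag{4}$$

Since the truncated type counts agree, there is a type-preserving injection of $I$ into the second family. Let $I'$ be its image. In the set matched with $S_i$, choose a vector with the same rounding as $v_i$. This gives
$$\Big\|\sum_{i\in I}v_i-\sum_{i\in I'}v'_i\Big\|\le K\mu\le\eta/4. \tag{5}$$

Suppose that a type has no $J$-small vector. All sets of this type in the first family are marked, so there are fewer than Λ of them. The second family then has equally many, and their indices all lie in $I'$. Thus every $S'_i$ with $i\notin I'$ contains a $J$-small vector.

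*Transferring linear inequalities.* Let $r=\sum_{i\notin I}v_i$, $p=[r]$ and $J_0=\{l\in J:r_l<1\}$. Call $\theta\in[-1,1]^D$ *admissible* if it is supported on $J$ and is nonpositive on $J\setminus J_0$.

Fix an admissible grid vector θ. Write $c=c_{J,\theta}$ and $A=\sum_{i\in I}c(S_i)$. Let $U_+$ and $U_-$ be the sums over all $i$ of the positive and negative parts of $c(S_i)$, and define $U'_\pm$ likewise for the second family. Since $\sum_{i\notin I}c(S_i)\le\theta^\top r\le\theta^\top p$, we have
$$U_+-U_-\le\theta^\top p+A.$$

Marked sets contribute at most $KD\tau=D^2$ in absolute value. Unmarked sets satisfy $c(S_i)\le\sum_{l\in J_0}v_{il}$. Therefore $U_+\le D+D^2$, and
$$U_+-\Lambda\le-D-D^2\le\theta^\top p+A.$$

As $U_++\mu<\Lambda$, the hypothesis yields $U'_+\le U_++\mu$ and $U'_-\ge\min(U_-,\Lambda)-\mu$. Hence $U'_+-U'_-\le\theta^\top p+A+2\mu$. Subtracting the terms indexed by $I'$ gives
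$$\sum_{i\notin I'}c(S'_i)\le\theta^\top p+(KD+2)\mu. \tag{6}$$

Let $Z$ be the Minkowski sum, over $i\notin I'$, of the convex hulls of the $J$-small vectors of $S_i'$. The left side of (6) equals $\min_{z\in Z}\theta^\top z$.

Now take any admissible θ and round it *up* to the grid. The rounded vector is admissible. Its product with each $z\in Z$ does not decrease, because $z\ge0$, and its product with $p$ increases by at most $D\mu$. Consequently, however large $Z$ may be,
$$\min_{z\in Z}\theta^\top(z-p)\le(KD+D+2)\mu\le2KD\mu=\eta/2.$$

The admissible vectors form a compact convex set. By the minimax theorem, a single $z\in Z$ satisfies $\theta^\top(z-p)\le\eta/2$ for all of them. Taking signed unit vectors gives $z_l\ge p_l-\eta/2$ on $J$ and $z_l\le p_l+\eta/2$ on $J_0$. Thus $|[z_l]-p_l|\le\eta/2$ for all $l\in J$.

*Rounding.* The Shapley–Folkman lemma (see Starr 1969) states that a point in a sum of convex hulls in $\mathbb R^D$ has a representation in which all but at most $D$ summands belong to the original sets. Apply it to $z$, and replace each exceptional summand by any $J$-small vector of its set. This defines $v_i'$ for $i\notin I'$ and changes each coordinate in $J$ by at most $D\tau=\eta/4$.

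By (5) and the identity $[x+x']=[x+[x']]$, the two capped totals differ by at most $\eta/4+\eta/2+\eta/4=\eta$ on $J$. Outside $J$, both lie in $[1-\eta/4,1]$ by (4) and (5). ■

**Proof of Lemma 3.** Append a zero coordinate to all vectors. Let $l$ be the least index with $\min(Y_l,Z_l)<M'+2$. By symmetry, assume that $Y_l<M'+2$. We first construct a partition $X'=Y'\sqcup Z'$ such that
$$Y'_a,Z'_a\ge M'\ \ (a<l),\qquad Y_l-\eta-M/G\le Y'_l\le Y_l+M/G. \tag{7}$$

If $l=0$, then $\min(|X|,M)=\min(|X'|,M)$, because $\eta<1$. Hence we can take any $Y'\subseteq X'$ with $|Y'|=|Y|$.

If $l\ge1$, then $X_{l-1}\ge M$, so $X'_{l-1}>2M'+3$. All entries are at most 1. We can therefore choose disjoint $A,B\subseteq X'$ with $A_{l-1},B_{l-1}\in[M',M'+1]$. Separation gives $A_l,B_l\le M/G$.

Start with $Y'=A$, and add vectors of $X'\setminus(A\cup B)$ one at a time while $Y'_l<Y_l$ and vectors remain. Each addition raises $Y'_l$ by at most $1/G$, which gives the upper bound in (7). If the vectors run out, then
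$$Y'_l=X'_l-B_l\ge\min(X_l,M)-\eta-M/G\ge Y_l-\eta-M/G.$$
Since $A\subseteq Y'$, $B\subseteq Z'$ and the coordinates are nonincreasing, (7) follows.

For $a<l$, all four sums $Y_a,Z_a,Y'_a,Z'_a$ are at least $M'$. For $a>l$, both $Y_a$ and $Y'_a$ lie in $[0,M/G]$. Thus, for all $a\ge l$, we have $|Y_a-Y'_a|\le\eta+M/G$ and $Y_a,Y'_a\le M'+3$. The last bound implies
$$\min(Z_a,M')=\min\big(\min(X_a,M)-Y_a,\ M'\big),$$
and the same identity holds for $Z'$. The two truncated values therefore differ by at most $2\eta+M/G$. ■

**Proof of Lemma 4.** *General trees.* At depth $k$, set $\varphi_k=\ell$ and $\eta_k=\rho$. Given $\varphi_{j+1}$ and $\eta_{j+1}$, obtain ψ and $\eta'$ from Lemma 2. For a node $v$ of depth $j$, set
$$\varphi_j(v)=\big(\ell(v),\ \psi(\{\varphi_{j+1}(u):u\text{ is a child of }v\})\big),\qquad\eta_j=\min(\rho,\eta').$$

Suppose that the capped sums of $\varphi_j$ at two states are within $\eta_j$. Their labels are then within ρ. By Lemma 2, every move at either state is matched by a move at the other whose capped sum of $\varphi_{j+1}$ is within $\eta_{j+1}$. Backward induction proves (3). Finally, pad the vectors to a common dimension and take $\eta=\min_j\eta_j$. Each level adds a bounded number of exponentials.

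*Trees satisfying **A4**.* Here implied constants depend on $k,m,d,b$. Duplicating subtrees does not change distances. We may therefore assume that $b\ge2$ is a power of two and that all inner nodes of positive depth have exactly $b$ ordered children. Put $r=k\log_2b$.

Let $\rho'=\rho/8$. Cap all entries of node labels at 1, replace entries below $\rho'/n$ by zero, and round the others down to integer powers of $1+\rho'$. Each state label changes by at most $2\rho'$, so distances change by at most $\rho/2$. It suffices to obtain distance $\rho/2$ for the rounded labels.

For a node $v$, list all label entries in its subtree, indexed by coordinate and by address relative to $v$. Pad the list with zeros to a constant length $P$. Sort it in nonincreasing order and prepend an entry 1. Consider the $P$ ratios of consecutive entries, interpreting a ratio with zero denominator as infinite.

Let $R\ge7\cdot4^r$ be an integer to be chosen, and put $R_t=R^{(P+1)^t}$. At least one of the $P+1$ intervals $(R_t,R_{t+1}]$, $0\le t\le P$, contains none of the ratios. Take the least such $t$, and cut the sorted list into *clusters* at the ratios exceeding $R_{t+1}$.

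The *type* of $v$ consists of $t$, the sorting permutation, the positions of the cuts, and the values of the remaining ratios. The number of types is
$$Q=O\big((\rho^{-1}\log R)^P\big).$$
Two properties hold within a type.

- The first entries of the clusters form a $G$-separated vector $x(v)$, where $G=R_t^{P+1}$.
- Every entry equals the first entry of its cluster times a factor in $[R_t^{-P},1]$ that the type determines.

For each type, set $M_r=R_t^P$ and $M_{u-1}=2M_u+4$ for $u=r,\dots,1$. Then $M_0\le5\cdot2^rR_t^P\le G$. Set $\eta_0=1/R$ and $\eta_u=2\eta_{u-1}+M_{u-1}/G$. Since $M_{u-1}/G\le5\cdot2^r/R$, we have $\eta_u\le6\cdot4^r/R<1$ for all $u\le r$.

Let $\varphi(v)$ have one block per type. The block of the type of $v$ is $x(v)/M_0$, and the other blocks are zero. Take $\eta=1/(R\max M_0)$, with the maximum over all types.

Suppose that $s,s'$ satisfy the premise of (3). For a state $a$ moves below $s$, group the vectors $x(s_i)$ into *cells*, according to the type of $s_i$ and the address of length $a$ followed at facility $i$. Do the same below $s'$. Call two such descendants *matched* if all corresponding cells satisfy $X\sim_{M_u,\eta_u}X'$, where $u=a\log_2b$. The states $s$ and $s'$ are matched.

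A move partitions each cell into $b$ parts, which amounts to $\log_2b$ rounds of binary partitions. Conversely, any such partitions define a move. By Lemma 3, every move from one of two matched states can be answered from the other so that the resulting states are matched.

It remains to compare the labels of matched states. A cell contributes $\lambda X_c$ to a given label coordinate, where the cluster $c$ and the factor $\lambda\in[R_t^{-P},1]$ are the same for corresponding cells. Since $\lambda M_u\ge1$, we have $[\lambda X_c]=[\lambda\min(X_c,M_u)]$. The capped contributions of corresponding cells thus differ by at most $\eta_u$.

There are at most $Qb^k$ cells, so the labels differ by at most $6\cdot4^rQb^k/R$. This is at most $\rho/2$ when $R$ is a sufficiently large constant multiple of $\rho^{-(P+2)}$. By backward induction, matched states are within distance $\rho/2$. With this choice of $R$, both $D$ and $1/\eta$ are $\rho^{-O(1)}$. In either construction, each node requires a number of operations at most polylogarithmic in $n$ for fixed parameters. ■

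**Proof of Theorem 3.** We use geometric rounding along a balanced tree, a standard device (see Lampis 2014, Dreier et al. 2023). Take $\varphi,D,\eta$ from Lemma 4. Give each child $v$ of $s_i$ the *price* $w_1(v)$ and the vector obtained from $[\varphi(v)]$ by replacing entries below $\eta/(4n)$ by zero. This changes every capped total by at most $\eta/4$.

Every nonzero coordinate of a partial sum lies in $[\eta/(4n),n]$. Let $H=\lceil\log_2n\rceil+1$. Divide this range geometrically with ratio $1+\eta/(8H)$, and treat zero separately. Taking products gives $(\eta^{-1}\log4n)^{O(D)}$ boxes.

Place the facilities at the leaves of a balanced binary tree. At a leaf, retain a cheapest child in each box. At an inner node, combine all pairs of selections retained at its two children, and retain a cheapest combination in each box.

By induction, every move is represented at the root by a move of no greater price. Their vector sums agree coordinatewise up to a factor $(1+\eta/(8H))^H\le1+\eta/4$, so their capped sums of φ differ by at most $3\eta/4$.

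Finally, divide $[0,1]^D$ into cubes of side $\eta/4$. For each cube, keep a cheapest retained move whose capped sum of φ lies in it. These at most $(4/\eta+1)^D$ moves form $L(s)$, and (3) gives the required property.

With pointers to stored selections, the time is $N(\eta^{-1}\log4n)^{O(D)}$. For every $c>0$,
$$(\log_24n)^{cD}\le2^{c^2D^2}\,2^{(\log_2\log_24n)^2}.$$
The time is therefore $2^{O(D^2)}\eta^{-O(D)}N^{1+o(1)}$, as required. ■

**Proof of Theorem 1.** By **A1** and (2), each $L(s)$ contains a move of load at most $3\rho\le1$. Thus the pruned game is a restriction. Theorem 3, the triangle inequality and backward induction give
$$\operatorname{dist}(s,\tilde s)\le(k-j)\rho\qquad\text{for }s\text{ of depth }j. \tag{8}$$

Only boundedly many states are reachable in the pruned game. Step 3 is carried out on them by the recursion (a)–(b) in the proof of Lemma 1. This proves the time bound.

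Lemma 1 and (8) give $z_\varepsilon(\hat y)\le\hat z$. Let $y^*$ attain $z^*_{\varepsilon+\delta}$, and let $y$ be its representative from Theorem 3. By **A2**, $y$ is feasible. Moreover, $\operatorname{dist}(\tilde y,y^*)\le\kappa$. Since $6\kappa\le\delta$, Lemma 1 gives
$$\hat z\le z_{\varepsilon+3\kappa}(\tilde y)+\kappa\le z_{\varepsilon+6\kappa}(y^*)+2\kappa\le z^*_{\varepsilon+\delta}+\delta.\qquad■$$

**Proof of Corollary 1.** The function $\zeta(\lambda)=z^*_{(\lambda,\lambda,\lambda)}$ is a nondecreasing step function. By **A3**, its range has length at most 1. Hence
$$\int_0^1\big(\zeta(\lambda+\delta)-\zeta(\lambda)\big)\,d\lambda=\int_1^{1+\delta}\zeta-\int_0^\delta\zeta\le\delta.$$
Markov's inequality completes the proof. ■

**Proof of Theorem 2.** Prune with $\rho=1/\lceil24k^2/\delta\rceil$. In the part of the pruned game reachable from the root, fix a backward-induction solution in which the followers are limited to load $1-\delta/2$. It exists because moves of load at most $3\rho$ are always available.

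We assign to every original state $s$ of depth $j$ a *shadow* $\pi(s)$ in this bounded game, with
$$\operatorname{dist}(s,\pi(s))\le(3j+1)k\rho\le\delta/6. \tag{9}$$
The shadow of the root is the pruned root. Suppose that $\pi(s)$ has been defined, and break all ties below by a fixed rule.

- If a follower moves at $s$, let $c$ be the prescribed move at $\pi(s)$. Define $h_{j+1}(s)$ to be a move $t\in L(s)$ minimizing $\operatorname{dist}(\tilde t,c)$, and give it the shadow $c$.
- For every other $t\in\mathbb X(s)$, let $\pi(t)$ be a move at $\pi(s)$ closest to $\tilde t$.

By Definition 2, Theorem 3 and (8), the distance to the shadow increases by at most $\rho+2k\rho\le3k\rho$ in either case. This proves (9).

To compute a response, trace the at most $k$ ancestors of the current state. Each step builds and compares boundedly many pruned games of bounded size, which gives the time bound.

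By (2) and (9), every response has load at most 1. By construction, the shadow of $o^h(t)$ is the prescribed outcome from $\pi(t)$. If $t\in\mathbb X(s)$ has load at most $1-\delta$, then $\pi(t)$ has load at most $1-\delta/2$, so it was available in the backward induction. Applying (9) to the two outcomes shows that deviating to $t$ gains at most $\delta/3$. ■

**Proof of Corollary 2.** Let $\nu=\delta/(4k+4)$, and let $V_\nu$ be the leader's optimal value of $V^\nu$. Take the sign $+$ below if she minimizes and $-$ otherwise.

For each power of two $T$ between 1 and $4\bar g+1$, give the leader and her allies the cost $\pm[\sum_ig(o_i)/T]$, and give her opponents its negative. Apply Theorem 1 with $\varepsilon=0$ and accuracy ν, obtaining $y_T$ and $z_T$.

Consider any $(\nu,\nu,\nu)$-accurate profile. An opponent uses a move of load at most $1+\nu$. An ally does, up to ν, at least as well as with any move of load at most $1-\nu$. Backward induction therefore gives $z_{(\nu,\nu,\nu)}(y)\le\pm[V^\nu(y)/T]+k\nu$. Also, $z_0(y)=\pm[V(y)/T]$. Hence
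$$\pm[V(y_T)/T]\le z_T\le\pm[V_\nu/T]+\delta/4.$$

For a minimizing leader, each trial with $z_T<1$ certifies $V(y_T)\le Tz_T$. For a maximizing leader, each trial certifies $V(y_T)\ge-Tz_T$. Return the decision with the best certificate.

If $V_\nu>0$, the trial with $2V_\nu\le T<4V_\nu$ certifies a bound at least as good as $(1\pm\delta)V_\nu$. If $V_\nu=0$, the maximization claim is trivial. In the minimization case, the trial $T=1$ then certifies a value below 1, which is 0 by integrality. Finally, $V^\nu$ is at least as favorable to the leader as $V^\delta$. ■

**Proof of Corollary 3.** The benchmark in Corollary 2 is $V^*(\xi+a)$, where the fixed vector $a$ has entries $\log(1\pm\delta)$ and $\|a\|\le2\delta$. The leader's loss is nonnegative and is at most
$$\pm\big(V^*(\xi+a)-V^*(\xi)\big)+\delta V_{\max}.$$
The total variation distance between the laws of ξ and $\xi+a$ is at most $2k\delta/\sigma$. Taking expectations proves the claim. ■

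**Proof of Proposition 1.** (i) Knapsack interdiction is NP-hard with integer data in unary (Caprara et al. 2014). Choose $1/\delta$ larger than both the follower's capacity and the total profit. Then $V^\delta=V$, and the argument for Corollary 2 returns an optimal decision in polynomial time. Its value can be found by dynamic programming.

(ii) With a single opposing follower, the argument for Corollary 2 uses only the feasibility tolerance of the benchmark. The proposed guarantee would thus give a polynomial-time approximation scheme for interdiction with exact budgets. With one leader's budget and two follower's budgets, no ratio below $4/3$ is achievable unless P = NP (Chen et al. 2022, Theorem 1).

(iii) We adapt the idea of Frick and Grohe (2004) of using names that can be compared with very few alternations. Let $A_0=\{0,1\}$, and let $A_{u+1}$ consist of the nonempty subsets of $A_u$. Induction gives $|A_u|>\operatorname{tow}(u)$ and $\prod_{u'<u}|A_{u'}|\le|A_u|$.

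Given a CNF formula with $q\ge3$ clauses, take the least $r$ with $|A_r|\ge q$. Name the clauses by distinct elements of $A_r$. Create one facility for each variable and one clause facility. A maximizer and a minimizer alternate for $k=2r+4$ levels as follows. Scalar loads use the first budget, and unspecified loads are zero.

1. The maximizer chooses a truth value at each variable facility.
2. The minimizer chooses a clause at the clause facility. Its name becomes that facility's *token*.
3. At a variable facility, the maximizer may choose, at load $2/3$, a clause satisfied by the chosen truth value. Its name becomes that facility's token.
4. There follow $r$ rounds of two moves. At any facility holding a token, the minimizer may replace the token by one of its elements, at load $2/3$. The maximizer must then make such a replacement, at zero load, for every token that the minimizer left unchanged.
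5. All tokens are now bits, and the maximizer may collect each for value $1/2$. Collecting the bit $x$ consumes $\frac23(x,1-x)$ at the clause facility and $\frac23(1-x,x)$ at a variable facility.

In feasible play, at most one variable facility receives a token. Two tokens can be collected exactly when the final bits agree.

If the initial tokens are equal, the maximizer keeps them equal, since the minimizer can change at most one in each round. If they differ, the minimizer selects an element of their symmetric difference in each round, and they remain different. The value is therefore 1 if the formula is satisfiable and $1/2$ otherwise.

Each tree has $O\big(kq\,2^r\prod_{u<r}|A_u|\big)$ nodes. This is polynomial in $q$, because $|A_{r-1}|<q$. Assumptions **A1–A3** hold. All loads are multiples of $2/3$ and all costs are multiples of $1/2$, so $\mathcal H_{(1/4,1/4,1/4)}=\mathcal H_0$. Thus the number $\hat z$ in (1) decides satisfiability. Since $\operatorname{tow}(k/2-3)=\operatorname{tow}(r-1)<q$, the proposed running time would be polynomial. ■
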